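# Locating an Isolated Centroid among an Unknown Number of Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering algorithms such as CENTREx estimate centroids one at a time, as fixed points of a weighted mean, and so do not need the number of clusters. They are justified by a limit in which the distance $\Delta$ from a centroid to all the others tends to infinity. We ask how accurately this centroid can be found when $\Delta$ stays finite and nothing else is known about the other clusters. For $N$ vectors with standard Gaussian noise in any fixed dimension, and a cluster of proportion at least $\alpha$, we prove that the minimax error is
$$(4+o(1))\,\Delta\,\frac{1-\alpha}{\alpha}\,e^{-\Delta\sqrt{\log N}}.$$
This error is attained by the fixed points of an explicit weight function that changes sign, whereas every non-negative weight function is biased.

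We then let the separation grow as $\Delta=\frac{2a}{\pi}\sqrt{\log N}$. The error is of order $N^{-1/2}$ whenever $a>1$. If a fraction $N^{-1/2}$ of outliers is allowed, this threshold is exact: for $a<1$ the error is $N^{-\kappa(a)/2+o(1)}$, where $\kappa(a)$ is the mass of $[-a,a]$ under the semicircle law on $[-1,1]$. Without outliers, we locate the threshold within ten percent.

## I. Introduction

A sensor network often has to locate one source in an environment that contains many others. The measurements of each source form a cluster, and the number of clusters is unknown. Some of them may be very small or almost superposed. It is then desirable to estimate a well-populated centroid without having to resolve the rest of the data.

Dupraz, Pastor and Socheleau [1] designed the CENTREx algorithm along these lines. As in Mean-Shift [2], centroids are sought as fixed points of a weighted mean, which involves only sums that sensors can exchange. Their Proposition 1 shows that a centroid becomes the only fixed point in its neighborhood when the sample size, and then its distance to the other centroids, tend to infinity. The result was extended to heteroscedastic data in [3].

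The separation hypothesis of [1] has a particular feature. It isolates *one* centroid and places no condition on the mutual distances of the others. This raises the question that we address. If the isolating distance $\Delta$ is finite and the number of clusters is arbitrary, how accurately can that centroid be estimated, and can a fixed point achieve this accuracy?

The theory of finite mixtures [4]–[6] does not settle the question, because its bounds depend on the number of components. The Fourier method of [7] handles many components, but assumes that all of them are separated. Two other lines of work are closer.

In the first, the other centroids are arbitrary and there is no gap. Kotekal and Gao [8] show that the minimax error for the location of a cluster of fixed proportion in $(1/2,1)$ is of order $(\log N)^{-1/2}$. It becomes $(\log N)^{-3/2}$ when all other centroids lie on one side [9].

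In the second, there is a gap, but the centroids are confined to two bounded intervals. Aragam and Tai [10] show that learning the two component densities within $r$ then takes $(1/r)^{\Theta(\log\log(1/r))}$ samples. This determines the logarithm of the sample size up to a constant factor, in dimension one.

We treat a gap with otherwise unrestricted centroids, in any fixed dimension. For fixed $\Delta$, we obtain the minimax error with its exact constant (Theorem 1). For growing $\Delta$, we describe the transition to the parametric rate (Theorem 2).

The model is given in Section II. Section III shows that the non-negativity required of the weight function in [1] forces a bias, and bounds the error of the fixed points when this requirement is dropped. Two sign-changing weight functions are constructed in Section IV. Section V gives a lower bound that holds for all procedures, and Section VI combines these results. Two analytic lemmas are proved in the appendices.

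## II. Signal Model and Notation

This section specifies the data and the criterion by which a procedure is judged.

### A. Signal model

In [1], measurements with known noise covariance $\Sigma$ are compressed by a full-rank $m\times d$ matrix $A$. We whiten the compressed vectors by $(A\Sigma A^{\mathrm T})^{-1/2}$, so that Mahalanobis distances become Euclidean. We draw the cluster labels at random, and we allow a fraction $\eta\ge0$ of outliers. Thus $Z_1,\dots,Z_N\in\mathbb R^m$ are i.i.d. with law
$$(1-\eta)\sum_{k=1}^K\alpha_k\,\mathcal N(\phi_k,I_m)+\eta\,Q. \tag{1}$$
The number $K$, the proportions $\alpha_k$, the centroids $\phi_k$ and the law $Q$ are unknown. The setting of [1] corresponds to $\eta=0$.

Fix $\alpha\in(0,1)$. A centroid is *isolated* if its proportion is at least $\alpha$ and all other centroids are at distance at least $\Delta$ from it. We set
$$\tau=\max(\eta,N^{-1/2}),\qquad \ell=\log(1/\tau).$$
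All limits are taken as $\tau\to0$, with $m$ and $\alpha$ fixed. The letter $C$ denotes positive constants that depend only on the parameters held fixed. We write $\Xi$ for a standard Gaussian vector of $\mathbb R^m$, and $p$ for the standard Gaussian density on $\mathbb R$. Finally,
$$\kappa(a)=\frac4\pi\int_0^a\sqrt{1-u^2}\,du=\frac2\pi\Big(\arcsin a+a\sqrt{1-a^2}\Big),\qquad 0\le a\le1 .$$

### B. Minimax error

Several centroids may be isolated, so a procedure returns a set $\widehat{\mathcal F}\subset\mathbb R^m$. The procedure may depend on $N,\eta,\alpha,\Delta$. It *locates* a centroid $\phi$ *within* $r$ if $\widehat{\mathcal F}$ contains a point at distance at most $\Delta/2$ from $\phi$, and every such point is at distance at most $r$ from $\phi$.

The *minimax error* $R$ is the infimum of the values $r$ for which some procedure has the following property. Under every law (1), each isolated centroid is located within $r$ with probability at least $0.9$.

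## III. Centroid Estimation

In this section, we reduce the analysis of the fixed points to three characteristics of the weight function.

### A. Response of a weight function

Given a weight function $w$, put $\Psi(x)=w(\|x\|^2)\,x$. The estimating equation of [1] is
$$S(x):=\frac1N\sum_{n=1}^N\Psi(Z_n-x)=0. \tag{2}$$
When the weights $w(\|Z_n-x\|^2)$ have a non-zero sum, (2) says that $x$ is the weighted mean of the data. We call every solution of (2) a *fixed point*.

By rotational invariance,
$$\mathbb E\,\Psi(\theta+\Xi)=\gamma(\|\theta\|^2)\,\theta$$
for a scalar function $\gamma$, which we call the *response* of $w$. Taking $\theta$ along the first axis gives
$$\gamma(r^2)=e^{-r^2/2}\;\mathbb E\Big[w(\|\Xi\|^2)\,\Xi_1\frac{\sinh(r\Xi_1)}{r}\Big]. \tag{3}$$
The next statement applies to all the weights admitted in [1], including the p-value of Wald's test.

**Proposition 1.** *Let $w$ be non-negative, non-null, continuous and bounded. Take $\eta=0$ and two clusters with proportions $\alpha$ and $1-\alpha$, at distance $\Delta$. Then every zero $x$ of $\mathbb ES$ satisfies*
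$$\|x-\phi_1\|\ge\frac\Delta2\min\Big(1,\frac{1-\alpha}{\alpha}e^{-\Delta^2/2}\Big).$$

*Proof.* By (3), $e^{r^2/2}\gamma(r^2)$ is positive and non-decreasing in $r$. Positivity puts $x$ on the segment $[\phi_1,\phi_2]$. If $r=\|x-\phi_1\|\le\Delta/2$, then
$$\alpha r\gamma(r^2)=(1-\alpha)(\Delta-r)\gamma\big((\Delta-r)^2\big)\ge(1-\alpha)\frac\Delta2e^{-\Delta^2/2}\gamma(r^2).\qquad\blacksquare$$

### B. Fixed-point analysis

From now on, $w$ may change sign. We assume that $\Psi$ is continuously differentiable, and we set $\rho=4m/(\alpha\sqrt\ell)$. The *size*, the *leakage* beyond $D$ and the *gain* of $w$ are, respectively,
$$M=\sup\|\Psi\|+\sup\|\nabla\Psi\|,\qquad \lambda(D)=\sup_{r\ge D}r|\gamma(r^2)|,\qquad \gamma_*=\min_{0\le r\le\rho}\gamma(r^2).$$
If $M<\infty$, then $w$ is continuous and bounded and tends to zero at infinity. Non-negativity is therefore the only hypothesis on $w$ in [1, Proposition 1] that we give up.

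An oscillating weight can create fixed points where there is no cluster. We discard them by a test. Let $U$ be uniform on $[-\sqrt{\ell/m},\sqrt{\ell/m}]^m$, and define
$$T(x)=\frac1N\sum_{n=1}^N\mathbb E_U\Big[e^{\|U\|^2/2}\cos\langle U,Z_n-x\rangle\Big].$$
Our procedure returns
$$\widehat{\mathcal F}=\{x:\ S(x)=0,\ T(x)\ge\alpha/2\}. \tag{4}$$

**Proposition 2.** *There is a constant $C_0$, depending only on $m$, with the following property. Suppose that $M<\infty$ and $\gamma_*>0$, and put*
$$B(r)=\frac{(1-\alpha)\,\lambda(\Delta-r)+C_0M\tau}{\alpha\,\gamma_*}.$$
*If $\ell$ is large enough, $\rho\le\Delta/2$ and $B(\rho)\le1/(2\sqrt\ell)$, then (4) locates each isolated centroid within $B(B(\rho))$ with probability at least $0.9$.*

*Proof.* Let $\phi_1$ be isolated. We first study $T$. The function $\chi(\theta)=\mathbb E\cos\langle U,\theta\rangle$ is a product of cardinal sines, and
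$$1-\frac{\ell\|\theta\|^2}{2}\le\chi(\theta),\qquad|\chi(\theta)|\le\frac{m}{\sqrt\ell\,\|\theta\|}.$$
Let $\widehat c$ be the empirical characteristic function, and let $c_0$ be the characteristic function of the mixture without outliers. Since $\|U\|^2\le\ell$,
$$\sup_x\Big|T(x)-\sum_k\alpha_k\chi(\phi_k-x)\Big|\le\tau^{-1/2}\,\mathbb E_U|\widehat c(U)-c_0(U)|.$$
The right side has expectation at most $\tau^{-1/2}(N^{-1/2}+2\eta)\le3\sqrt\tau$. For large $\ell$, it is thus at most $\alpha/8$ with probability at least $0.95$. We have $|\chi(\theta)|\le\alpha/4$ for $\|\theta\|\ge\rho$. On this event, it follows that
$$T(x)\le\tfrac{3\alpha}8\ \text{ if }\rho\le\|x-\phi_1\|\le\tfrac\Delta2,\qquad T(x)\ge\tfrac{7\alpha}8-\tfrac\alpha4-\tfrac\alpha8=\tfrac\alpha2\ \text{ if }\|x-\phi_1\|\le\tfrac1{2\sqrt\ell}. \tag{5}$$

We now study $S$. The functions $\Psi(\cdot-x)$ are bounded by $M$ and are $M$-Lipschitz in $x$. The maximal inequality for Lipschitz parametric classes [11, Example 19.7 and Corollary 19.35] gives
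$$\mathbb E\sup_{\|x-\phi_1\|\le1}\|S(x)-\mathbb ES(x)\|\le CM/\sqrt N .$$
The outliers change $\mathbb ES$ by at most $2\eta M$. Hence, with probability at least $0.95$, every $x$ with $r=\|x-\phi_1\|\le\rho$ satisfies
$$\big\|S(x)-\alpha_1\gamma(r^2)(\phi_1-x)\big\|\le\alpha\gamma_*B(r). \tag{6}$$

Assume (5) and (6), and put $r_0=B(B(\rho))$. The function $B$ is non-decreasing and $B(\rho)\le\rho$. Therefore $r_0\le B(\rho)$ and $B(r_0)\le r_0$.

Consider a point of $\widehat{\mathcal F}$ at distance $r\le\Delta/2$ from $\phi_1$. By (5), $r<\rho$. By (6), $r\le B(r)$. Applying this inequality twice gives $r\le r_0$.

On the sphere $\|x-\phi_1\|=r_0$, (6) gives $\langle S(x),\phi_1-x\rangle\ge0$. By Brouwer's theorem, $S$ vanishes somewhere in the closed ball. By (5), this zero belongs to $\widehat{\mathcal F}$. $\blacksquare$

We thus need a weight whose gain is large compared with both its leakage and $M\tau$.

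## IV. Weight Functions

In this section, we choose the response first and then recover the weight by undoing the Gaussian smoothing, as is done for deconvolution kernels [12].

### A. Weight function for a fixed separation

Let $D=\Delta-1/\ell$ and $\Omega=\sqrt{2\ell}-\ell^{-1/4}$. Define
$$\gamma(q)=\frac{D\cosh(\Omega s)-s\sinh(\Omega s)-De^{-\Omega D}}{q},\qquad s=\sqrt{D^2-q}. \tag{7}$$
The numerator is even in $s$ and vanishes at $q=0$, so $\gamma$ is entire. The function $r\gamma(r^2)$ is an odd counterpart of the Dolph–Chebyshev antenna pattern $\cos(\Omega\sqrt{r^2-D^2})$ [13]. It is modeled on the classical extremal functions of weighted Chebyshev approximation [14].

**Proposition 3.** *Fix $\Delta>0$. The function (7) is the response of a real weight function. With this weight, (4) locates each isolated centroid, with probability at least $0.9$, within*
$$(4+o(1))\,\Delta\,\frac{1-\alpha}{\alpha}\,e^{-\Delta\sqrt{2\ell}} .$$

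*Proof.* For $z=x+iy\in\mathbb C^m$, put $q=\sum_jz_j^2$ and $G(z)=\gamma(q)z$. Since $|q|\le\|x\|^2+\|y\|^2$,
$$(\operatorname{Re}s)^2=\tfrac12\big(|D^2-q|+D^2-\operatorname{Re}q\big)\le D^2+\|y\|^2,\qquad \|z\|^2=\operatorname{Re}q+2\|y\|^2 .$$
For $|q|\ge1$, we have $|\gamma(q)|\le C|q|^{-1/2}e^{\Omega|\operatorname{Re}s|}$. For $|q|\le1$, the maximum principle gives $|\gamma(q)|\le Ce^{\Omega\sqrt{D^2+1}}$. In both cases,
$$\|G(x+iy)\|\le C(1+\|y\|)\exp\Big(\Omega\sqrt{D^2+1+\|y\|^2}\Big). \tag{8}$$

Set $\Psi(x)=\mathbb E\,G(x+i\Xi)$. This map is smooth and real, and it commutes with orthogonal transformations. It therefore has the form $w(\|x\|^2)x$. If $\Xi'$ is an independent copy of $\Xi$, the law of $\Xi'+i\Xi$ is invariant under multiplication by unit complex numbers. The mean value property then gives $\mathbb E\Psi(\theta+\Xi')=G(\theta)$. So the response of $w$ is (7).

*Size.* Gaussian integration by parts gives $\partial_j\Psi(x)=-i\,\mathbb E[\Xi_jG(x+i\Xi)]$. We combine (8) with
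$$\Omega u\le\frac{\Omega^2+1}{2}+\frac{\Omega^2}{\Omega^2+1}\,\frac{u^2}{2}$$
and obtain $M\le C\Omega^{m+2}e^{\Omega^2/2}$. Since $\Omega^2/2=\ell-\sqrt2\,\ell^{1/4}+o(1)$, we have $M\tau\to0$.

*Leakage.* For $r\ge D$, put $u=\sqrt{r^2-D^2}$. The first two terms in the numerator of (7) become $D\cos\Omega u+u\sin\Omega u$, whose modulus is at most $r$. Hence $\lambda(D)\le1+e^{-\Omega D}$. For $\Delta-\rho\le r\le D$, we have $s^2\le2\Delta\rho$. Hence $\lambda(\Delta-\rho)\le\exp(C\ell^{1/4})$.

*Gain.* For $0<q\le D^2$, we can write
$$\gamma(q)=\frac{e^{\Omega s}}{2(D+s)}+\frac{(D+s)e^{-\Omega s}-2De^{-\Omega D}}{2q}.$$
The second term is non-negative once $\Omega D\ge1$, because $(D+s)e^{-\Omega s}$ then decreases on $[0,D]$. Moreover $s\ge D-q/D$ and $\Omega\rho^2\to0$. Therefore
$$\gamma_*\ge(1-o(1))\,\frac{e^{\Delta\sqrt{2\ell}}}{4\Delta}.$$

These estimates give $B(\rho)\le1/\ell$ for large $\ell$. Proposition 2 applies, and $B(B(\rho))\le B(1/\ell)$ is bounded as announced. $\blacksquare$

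### B. Weight function for a growing separation

When $\Delta$ is of order $\sqrt\ell$, we superpose Gaussian weights with complex variances. For $\operatorname{Re}v>1$, the weight
$$w_v(t)=\Big(\frac v{v-1}\Big)^{m/2+1}\exp\Big(-\frac t{2(v-1)}\Big)$$
has response $e^{-q/(2v)}$. This is a Gaussian integral for real $v$, and it extends by analyticity. On a fixed line $\operatorname{Re}v=W>1$, the size of $w_v$ is at most $C|v|$.

**Proposition 4.** *Let $\Delta=a\sqrt{8\ell}/\pi$ with $a>0$ fixed, and fix $b\in(0,a)$ with $b\ne1$. There is a real weight function with which (4) locates each isolated centroid, with probability at least $0.9$, within $C\ell\,\tau^{\kappa(b)}$ if $b<1$, and within $C\tau$ if $b>1$.*

*Proof.* Choose $W>1$ with $Wb^2<a^2$, and set $D^2=8Wb^2\ell/\pi^2$. Then $D\le\Delta-\rho$ for large $\ell$. Define
$$F(u)=u+\frac{2b^2}{\pi}\cot\frac{\pi u}2,\qquad\text{so that}\qquad F'(u)=1-\frac{b^2}{\sin^2(\pi u/2)} .$$
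For $u=c+iy$ with $0<c\le1$,
$$\operatorname{Re}\cot\frac{\pi u}2=\frac{\sin\pi c}{\cosh\pi y-\cos\pi c}\le\frac2\pi\,\frac{c}{c^2+y^2}. \tag{9}$$
The inequality follows from $\cosh\pi y\ge1+\pi^2y^2/2$, $\sin\pi c\le\pi c$ and $\tan(\pi c/2)\ge\pi c/2$. The identity also shows that $\operatorname{Re}F=1$ on the line $c=1$.

If $b<1$, put $\omega(u)=e^{u^2}$. If $b>1$, then $F(1)=1$ and $F'(1)<0$. We can therefore choose $u_1\in(1/W,1)$ with $F(u_1)>1$, and we put $\omega(u)=e^{u^2}/(u_1-u)$. In both cases, for small $c>0$, define
$$\gamma(q)=\frac1{2\pi i}\int_{\operatorname{Re}u=c}\omega(u)\exp\Big(\ell F(u)-\frac q{2Wu}\Big)du. \tag{10}$$
This function is real for real $q$. The Gaussian decay of $\omega$ allows us to move the line of integration.

*Leakage.* Take $c=1/\ell$. By (9), for $r\ge D$,
$$r|\gamma(r^2)|\le C\int|\omega(u)|\;r\exp\Big(-\frac{r^2-D^2}{2W\ell|u|^2}\Big)|du|\le C\int|\omega(u)|\big(D+\sqrt{W\ell}\,|u|\big)|du| .$$
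Here we used $r\le D+\sqrt{r^2-D^2}$. Hence $\lambda(\Delta-\rho)\le C\sqrt\ell$.

*The case $b<1$.* Taking $c=1$ shows that (10) is the response of the real weight
$$w(t)=\frac1{2\pi i}\int_{\operatorname{Re}u=1}\omega(u)\,e^{\ell F(u)}\,w_{Wu}(t)\,du. \tag{11}$$
Its size is at most $Ce^\ell$, so $M\tau\le C$.

Next take $c=u_0=\frac2\pi\arcsin b$. We have $F(u_0)=\kappa(b)$, $F'(u_0)=0$ and $F''(u_0)>0$. By (9), $\operatorname{Re}F(u_0+iy)$ decreases strictly with $|y|$. Laplace's method gives, uniformly for $0\le q\le1$,
$$\gamma(q)=\frac{1+o(1)}{\sqrt{2\pi\ell F''(u_0)}}\exp\Big(\ell\kappa(b)+u_0^2-\frac q{2Wu_0}\Big).$$
Therefore $B(\rho)\le C\ell\,\tau^{\kappa(b)}$.

*The case $b>1$.* Moving the line to $c=1$ crosses the pole $u_1$. So (10) is the response of the sum of (11) and the weight $e^{u_1^2+\ell F(u_1)}w_{Wu_1}$, which is defined because $Wu_1>1$. The term (11) contributes $O(e^\ell)=o(e^{\ell F(u_1)})$ to the size and to the response. Hence $M$ and $\gamma_*$ are both of order $e^{\ell F(u_1)}$, and
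$$B(\rho)\le C\big(\sqrt\ell\,\tau^{F(u_1)}+\tau\big)\le C\tau .$$

In both cases, Proposition 2 concludes the proof. $\blacksquare$

For $b>1$, the weight is, after normalization, an ordinary Gaussian weight plus a correction that tends uniformly to zero. This small correction is enough to overcome the obstruction of Proposition 1.

## V. Hypothesis Tests between Two Mixtures

In this section, we bound $R$ from below by constructing two mixtures that no test can distinguish and whose isolated centroids differ. As in [9], the mixtures are obtained by duality from an extremal problem, which is solved in Appendix A.

Put $\vartheta=\sqrt{1-1/\ell}$, $D=(\Delta+1/\ell)/\vartheta$, and
$$L=\begin{cases}\ell+\log\ell&\text{if }\eta\ge N^{-1/2},\\ \ell+\log\ell+\Delta^2/16&\text{otherwise.}\end{cases}$$
Define $\beta\in(0,\pi/2)$ and $\Lambda$ by
$$\sin\beta=\frac{\pi D}{\sqrt{8L}},\qquad\Lambda=L\,\kappa(\sin\beta). \tag{12}$$

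**Proposition 5.** *Suppose that $\Delta$ is fixed, or that $\Delta=a\sqrt{8\ell}/\pi$ with $a\in(0,1)$ fixed. Then*
$$R\ge(4-o(1))\,\frac{1-\alpha}{\alpha}\,D\,\beta\cot\beta\;e^{-\Lambda}.$$
*The bound remains valid if $K$ is known to be at most $7\ell^2$.*

*Proof.* We place all centroids on the first axis, so we may assume $m=1$. Fix $0<c<c'<(1-\alpha)/\alpha$. Lemmas 1 and 2 of the appendices provide a number
$$t=(4+o(1))\,cD\beta\cot\beta\,e^{-\Lambda}$$
and an odd signed measure $\sigma$ on $\{|y|\ge D\}$ such that
$$\|\sigma\|\le2c',\qquad\|(\delta_t-\delta_{-t}-\sigma)*p\|_\infty\le Ce^{-L}.$$
Here $\|\sigma\|$ is the total variation norm. Since $\Lambda\ge\sqrt\ell/C$, we have $t\le1/\ell$ for large $\ell$.

*Localization.* Set $t_1=\vartheta t$ and $D_1=\vartheta D=\Delta+1/\ell$. Let $\sigma_1$ be the image of $e^{(t^2-y^2)/(2\ell)}\sigma(dy)$ under $y\mapsto\vartheta y$. It is odd, it is supported in $\{|y|\ge D_1\}$, and $\|\sigma_1\|\le2c'$. The identity
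$$y^2/\ell+(x-\vartheta y)^2=x^2/\ell+(\vartheta x-y)^2$$
gives
$$\big|(\delta_{t_1}-\delta_{-t_1}-\sigma_1)*p\,(x)\big|=e^{\frac{t^2-x^2}{2\ell}}\big|(\delta_t-\delta_{-t}-\sigma)*p\,(\vartheta x)\big|\le Ce^{-L-x^2/(2\ell)}. \tag{13}$$

*The two mixtures.* The positive and negative parts $\sigma_1^\pm$ have the same mass $c_1\le c'$. Let $\nu$ be the average of $\delta_{D_1}$, $\delta_{-D_1}$ and the law $\mathcal N(0,\ell)$ conditioned on $\{|y|\ge D_1\}$. Define the probability measures
$$\mu_\pm=\alpha\,\delta_{\pm t_1}+\alpha\,\sigma_1^{\mp}+(1-\alpha-\alpha c_1)\,\nu,$$
and let $p_\pm=\mu_\pm*p$. The coefficient of $\nu$ is bounded away from zero. The atom $\pm t_1$ is isolated, because $D_1-t_1\ge\Delta$. The difference $|p_+-p_-|$ is $\alpha$ times the left side of (13).

We also need a lower bound on $p_+$. For $y$ between $y_0$ and $y_1$,
$$p(x-y)\le e^{(y_1-y_0)^2/8}\max\{p(x-y_0),p(x-y_1)\},$$
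because $\log p(x-y)+y^2/2$ is affine in $y$. For $|y|<D_1$, we apply this with $y_0=t_1$ and $y_1=\pm D_1$, noting that $(y_1-y_0)^2\le\Delta^2+C$. For $|y|\ge D_1$, we use the Gaussian part of $\nu$. Integrating $y$ against $\mathcal N(0,\ell)$ shows that the density of $\mathcal N(0,\ell+1)$ is at most $Ce^{\Delta^2/8}p_+$. Thus
$$p_+(x)\ge C^{-1}\ell^{-1/2}e^{-\Delta^2/8-x^2/(2\ell)}.$$
Together with (13), this yields
$$\int|p_+-p_-|\le C\sqrt\ell\,e^{-L},\qquad\int\frac{(p_+-p_-)^2}{p_+}\le C\ell\,e^{\Delta^2/8-2L}. \tag{14}$$

*Reduction to $7\ell^2$ clusters.* The measures $\mu_\pm$ give mass $O(e^{-9\ell/2})=o(\tau^2)$ to $\{|y|>3\ell\}$. We move this mass to $D_1$. We then cut $\{D_1\le|y|\le3\ell\}$ into at most $6\ell+2$ intervals of length at most one.

By Carathéodory's theorem, the restriction of $\mu_\pm$ to each interval can be replaced by at most $\lceil\ell\rceil+1$ atoms in its closure, with the same moments of orders $0,\dots,\lceil\ell\rceil$. We expand $p(x-y)$ in $y$ around the midpoint of the interval and use $\|p^{(j)}\|_1\le\sqrt{j!}$. The replacements change $p_\pm$ in $L^1$ by at most $2\sum_{j>\ell}(j!)^{-1/2}=o(\tau^2)$. Let $P_\pm$ be the resulting finite mixtures.

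*Testing.* If $\eta\ge N^{-1/2}$, then (14) gives $\|P_+-P_-\|=o(\eta)$. As in [15], we let $\eta Q_\pm$ be $(1-\eta)(P_\mp-P_\pm)^+$ plus a common remainder. The two laws (1) then coincide.

Otherwise $\tau^2=1/N$, and the $\chi^2$ divergence in (14) is $o(1/N)$. The discretization error is also $o(1/N)$. So $\|P_+^{\otimes N}-P_-^{\otimes N}\|\to0$. Contaminating both samples by the same law $Q$ cannot increase this distance.

A set that locates $t_1$ within $r<t_1$ contains a point whose distance to $-t_1$ lies in $(t_1,3t_1)\subset(r,\Delta/2]$. It therefore does not locate $-t_1$ within $r$. The two success events are disjoint, so they cannot both have probability $0.9$. Hence $R\ge t_1$. Letting $c$ increase to $(1-\alpha)/\alpha$ completes the proof. $\blacksquare$

## VI. Minimax Error

We now compare the upper and lower bounds.

### A. Fixed separation

**Theorem 1.** *For fixed $m\ge1$, $\alpha\in(0,1)$ and $\Delta>0$,*
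$$R=(4+o(1))\,\Delta\,\frac{1-\alpha}{\alpha}\,\exp\Big(-\Delta\sqrt{2\log(1/\tau)}\Big).$$
*Without outliers, the exponential equals $e^{-\Delta\sqrt{\log N}}$. This error is attained by the fixed points (4) of the weight with response (7).*

*Proof.* The upper bound is Proposition 3. In Proposition 5, $\beta=O(L^{-1/2})$, so $\beta\cot\beta\to1$. Since $\kappa(u)=4u/\pi+O(u^3)$,
$$\Lambda=D\sqrt{2L}+o(1)=\Delta\sqrt{2\ell}+o(1).\qquad\blacksquare$$

Without outliers, an error $r\to0$ thus requires $\log N\sim\Delta^{-2}\log^2(1/r)$. This is much more than for the bounded supports of [10], and $2\log^2N$ clusters suffice to cause the difficulty.

The formula also measures the cost of compression. The dimension does not appear, so the sensing matrix acts only through $\Delta$. A compression that halves $\Delta^2$ turns a required sample size $N$ into $N^{2+o(1)}$.

### B. Growing separation

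**Theorem 2.** *Fix $m$, $\alpha$ and $a>0$, and let $\Delta=\frac a\pi\sqrt{8\log(1/\tau)}$.*

*(i) If $a>1$, then $R$ is of exact order $\tau$.*

*(ii) If $a<1$ and $\eta\ge N^{-1/2}$, then $R=\tau^{\kappa(a)+o(1)}$.*

*(iii) If $a<1$ and $\eta<N^{-1/2}$, then $\tau^{\bar\kappa(a)+o(1)}\le R\le\tau^{\kappa(a)-o(1)}$, where*
$$\bar\kappa(a)=j\,\kappa\big(a/\sqrt j\big),\qquad j=1+\frac{a^2}{2\pi^2}.$$
*All the upper bounds are attained by procedures of the form (4).*

*Proof.* The upper bounds follow from Proposition 4, with $b\in(1,a)$ in case (i) and with $b$ increasing to $a$ in the other cases. The lower bounds in (ii) and (iii) follow from Proposition 5, where $L/\ell$ tends to $1$ and to $j$, respectively.

For the lower bound in (i), take a single cluster centered at $\pm c\tau$ on the first axis, with $c$ small. If $\tau=\eta$, the outliers can make the two laws equal. If $\tau=N^{-1/2}$, the two samples are at total variation distance $O(c)$. The last paragraph of the proof of Proposition 5 then gives $R\ge c\tau$. $\blacksquare$

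For $\eta\le N^{-1/2}$, the separation in Theorem 2 is $\Delta=\frac{2a}{\pi}\sqrt{\log N}$. The parametric rate is therefore reached for any ratio $\Delta/\sqrt{\log N}$ above $2/\pi\approx0.637$, however many clusters there are. By Proposition 1, the bias of a non-negative weight exceeds $N^{-1/2}$ by a power of $N$ for every ratio below $1$.

When $\eta=N^{-1/2}$, the constant $2/\pi$ is exact. When $\eta=0$, the two exponents in (iii) differ by a factor of at most $1.051$. The function $\bar\kappa$ is increasing and $\bar\kappa(0.9)\approx0.991<1$. The critical ratio without outliers thus lies between $1.8/\pi\approx0.573$ and $2/\pi$. We do not determine its exact value.

## VII. Conclusion & Perspectives

We have determined, with its exact constant, how accurately an isolated centroid can be located at a fixed separation when the number of clusters is arbitrary. The fixed-point equation of [1] is asymptotically optimal among all procedures, provided that its weight function is allowed to change sign. As the separation grows, the exponent of the error in the presence of outliers follows the semicircle law until the parametric rate is reached.

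Three questions remain. The first is the exact exponent in Theorem 2(iii). The second is the behavior when $m$ grows with $N$, since our remainder terms depend on the dimension. The third is algorithmic. Both $S$ and $T$ are sums that sensors can aggregate, but we have analyzed the solutions of (2), and not the convergence of the CENTREx iteration with signed weights.

## Appendix A

The following lemma bounds an entire function inside a gap. We apply the maximum principle along an explicit analytic disc, in the spirit of [16]. The facts on subharmonic functions that we use can be found in [17].

**Lemma 1.** *Let $L$ and $D$ vary so that $\beta\in(0,\pi/2)$ and $\Lambda$ are defined by (12), with $\Lambda\to\infty$. Fix $c>0$. There is a number*
$$t=(4+o(1))\,cD\beta\cot\beta\,e^{-\Lambda}$$
*such that $|g(t)|\le c+o(1)$, uniformly over the entire functions $g$ that satisfy*
$$g(0)=0,\qquad g(x)\in[-1,1]\ \text{ for real }|x|\ge D,\qquad|g(x+iy)|\le\tfrac13e^{L+y^2/2}.$$

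*Proof.* On the unit disc, define
$$z(\zeta)=2D\cot\beta\;\frac{\zeta}{1-\zeta^2}\,\arctan\Big(\tan\beta\;\frac{1-\zeta^2}{1+\zeta^2}\Big).$$
The argument of the arctangent lies in the right half-plane. There the principal branch is analytic, with real part in $(0,\pi/2)$. The arctangent factor thus belongs to the Hardy space $H^2$. It is $O(|1-\zeta^2|)$ near $\pm1$, so $z\in H^2$ as well.

For $\zeta=e^{i\theta}$,
$$\frac{\zeta}{1-\zeta^2}=\frac{i}{2\sin\theta},\qquad\frac{1-\zeta^2}{1+\zeta^2}=-i\tan\theta .$$
Apart from finitely many points, $z$ extends continuously to the circle, and two cases occur.

If $|\sin\theta|<\cos\beta$, then $|\tan\beta\tan\theta|<1$ and
$$z=\frac{D\cot\beta}{\sin\theta}\,\operatorname{artanh}(\tan\beta\tan\theta).$$
So $z$ is real and $|z|\ge D/|\cos\theta|\ge D$.

If $|\sin\theta|>\cos\beta$, the arctangent has real part $\pi/2$, and
$$\operatorname{Im}z=\frac{\pi D\cot\beta}{2\sin\theta}=\sqrt{2L}\,\frac{\cos\beta}{\sin\theta}.$$
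Since $z\in H^2$, its imaginary part is the Poisson integral of its boundary values. In particular, it is bounded.

Let $\mathcal G(\xi)=\log|\xi+\sqrt{\xi^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, it vanishes on $[-1,1]$, and
$$|\xi|\le\cosh\mathcal G(\xi),\qquad\mathcal G(\xi)\le\log(2|\xi|+1).$$
The function $\mathcal G\circ g\circ z$ is subharmonic. Once $e^L\ge3$, it is at most $L+(\operatorname{Im}z)^2/2$, and so it is bounded. Its boundary values vanish in the first case above. By the maximum principle, it is at most the Poisson integral $H$ of
$$L\Big(1+\frac{\cos^2\beta}{\sin^2\theta}\Big)\mathbf 1_{\{|\sin\theta|>\cos\beta\}} .$$
Hence $|g\circ z|\le\cosh H$. Direct integration gives
$$H(0)=\frac L{2\pi}\big(4\beta+4\sin\beta\cos\beta\big)=\Lambda .$$

Let $\widetilde H$ be a harmonic conjugate of $H$, and put $\Phi=2\,(g\circ z)\,e^{-H-i\widetilde H}$. Then $\Phi(0)=0$ and $|\Phi|\le1+e^{-2H}$. On the disc $|\zeta|\le1-\Lambda^{-1/2}$, Harnack's inequality gives $2H\ge\sqrt\Lambda$. By the Schwarz lemma, $|\Phi(\zeta)|\le(1+o(1))|\zeta|$ on this disc.

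Take $\zeta_0=2ce^{-\Lambda}$ and $t=z(\zeta_0)$. Harnack's inequality also gives $H(\zeta_0)\le\Lambda+o(1)$. Therefore
$$|g(t)|\le\tfrac12(1+o(1))\,\zeta_0\,e^{\Lambda}=c+o(1).$$
Finally, $u\beta\le\arctan(u\tan\beta)\le\beta$ for $0\le u\le1$, by concavity. So $t=(2+o(1))\,\zeta_0D\beta\cot\beta$, as claimed. $\blacksquare$

## Appendix B

**Lemma 2.** *In the setting of Lemma 1, fix $c'>c$. For large $\Lambda$, there is an odd, finitely supported signed measure $\sigma$ on $\{|y|\ge D\}$ such that*
$$\|\sigma\|\le2c',\qquad\|(\delta_t-\delta_{-t}-\sigma)*p\|_\infty\le4c'e^{-L}.$$

*Proof.* We work in the space $C_0(\mathbb R)$ of real continuous functions that vanish at infinity. Let $\mathcal K$ consist of the functions $\sigma*p+h$, where $\sigma$ is finitely supported in $\{|y|\ge D\}$, $\|\sigma\|\le1$ and $\|h\|_\infty<2e^{-L}$. This set is open and convex.

Suppose that $(\delta_t-\delta_{-t})*p/(2c')$ does not belong to $\mathcal K$. By the Hahn–Banach and Riesz theorems, there is a non-zero finite signed measure $\psi$ such that $g_0=\psi*p$ satisfies
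$$\frac{g_0(t)-g_0(-t)}{2c'}\ge\sup_{|x|\ge D}|g_0(x)|+2e^{-L}\|\psi\| .$$
We normalize $\psi$ so that the right side equals one. The odd part $g$ of $g_0$ is entire and vanishes at zero. It takes values in $[-1,1]$ for real $|x|\ge D$, and
$$|g(x+iy)|\le\frac{\|\psi\|}{\sqrt{2\pi}}\,e^{y^2/2}\le\tfrac13e^{L+y^2/2}.$$
But $g(t)\ge c'$, which contradicts Lemma 1.

So the function belongs to $\mathcal K$. Multiplying its decomposition by $2c'$ and taking odd parts gives the result. $\blacksquare$
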